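\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OL}{\mathit{OL}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\oTsp}{\textsc{oTsp}}
\newcommand{\oDarp}{\textsc{oDarp}}

\title{\bf Spatial Locality Makes Single-Server Nomadic Online Routing\\
Competitive under Asymmetric Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the nomadic online traveling salesman (TSP) and dial-a-ride (DARP) problems, a server must complete requests released over time as early as possible, and it may finish anywhere. When distances are asymmetric, as in a network of one-way roads, no constant competitive ratio is possible. We show that spatial locality removes this barrier. In this model, due to Guragain and Sharma, each request appears within distance $\Delta$ from the server. We give a deterministic single-server algorithm for TSP and uncapacitated DARP that finishes by time $\frac{3+\sqrt5}{2}\OPT+\Delta$, however asymmetric the space is. It does not need to know $\Delta$. An additive term of order $\Delta$ is necessary, and no deterministic algorithm can lower the factor $\frac{3+\sqrt5}{2}\approx2.618$ below $\frac{1+\sqrt{13}}{2}\approx2.303$. If the server must return to the origin, the optimal deterministic factor is exactly $2$. For $k\ge2$ nomadic servers, we show that no constant ratio is possible if each request is only required to be within distance $\Delta$ from some server.
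\end{abstract}

\section{Introduction}
In the online \emph{traveling salesman} problem (\oTsp), a unit-speed server starts at an origin and must visit points that are revealed while it travels. In the online \emph{dial-a-ride} problem (\oDarp), each request is a ride from a source to a destination. Throughout this paper the server can carry any number of riders. The objective is the time at which the last request is completed. In the \emph{homing} version the server must also return to the origin, and in the \emph{nomadic} version it need not.

With symmetric distances, all these problems have competitive ratios below $2.5$. Travel times in road networks are not symmetric, however, and this changes the picture. Ausiello, Bonifaci and Laura~\cite{ABL} proved that the optimal deterministic ratio for homing \oTsp\ rises from $2$ to $\varphi^2=\frac{3+\sqrt5}{2}$, where $\varphi$ is the golden ratio. For nomadic \oTsp, they proved that the ratio must grow with the asymmetry of the space. No constant works for all spaces.

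Guragain and Sharma~\cite{GS} introduced the \emph{spatial locality} model, which reflects how ride-hailing platforms offer work to drivers. Each request is released within distance $\Delta$ of the server's current position. For one nomadic server in a symmetric space they give the ratio $2+\delta$, where $\delta=\Delta/D$ and $D$ is the diameter of the input. They leave asymmetric costs open. In symmetric spaces locality can only improve a constant, whereas in asymmetric spaces more is at stake: \emph{Can spatial locality give a constant competitive ratio to a routing problem that has none without it?}

We show that the answer is yes for one server, with no assumption on the asymmetry, and no for two or more servers.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{llccc}
\toprule
{\bf Distances} & {\bf Model} & {\bf Nomadic \oTsp} & {\bf Nomadic \oDarp} & {\bf Homing \oTsp}\\
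\midrule
\multicolumn{5}{c}{\bf Single server}\\
symmetric & original \cite{AFLST,BDSW,BDS,Bjelde,Lipmann} & $2.04\,/\,2.41$ & $2.05\,/\,2.457$ & $2\,/\,2$\\
symmetric & spatial \cite{GS} & $2\,/\,\min\{2.41,2+\delta\}$ & $2\,/\,\min\{2.457,2+\delta\}$ & $2\,/\,2$\\
asymmetric & original \cite{ABL} & unbounded & unbounded & $2.618\,/\,2.618$\\
{\bf asymmetric} & {\bf spatial (this paper)} & $\mathbf{2.303\,/\,2.618}$ & $\mathbf{2.303\,/\,2.618}$ & $\mathbf{2\,/\,2}$\\
\midrule
\multicolumn{5}{c}{\bf Multiple servers}\\
{\bf asymmetric} & {\bf spatial (this paper)} & {\bf unbounded} & {\bf unbounded} & --\\
\bottomrule
\end{tabular}
\caption{Deterministic lower/upper bounds, rounded. The upper bounds of this paper carry an additive $\Delta$. Its lower bounds allow any additive term that depends only on $\Delta$ and the number of servers.}
\label{table:summary}
\end{table}

\paragraph{Contributions.}
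Table~\ref{table:summary} compares our results with earlier ones. All statements concern deterministic algorithms, and $\OL$ denotes the online cost.
\begin{itemize}
\item Our main result is a single-server algorithm for nomadic \oTsp\ and \oDarp\ with
\[
\OL\le\varphi^2\cdot\OPT+\Delta
\]
in every asymmetric space. If $D$ is any lower bound on $\OPT$ and $\delta=\Delta/D$, the ratio is at most $\varphi^2+\delta$. The algorithm does not know $\Delta$, and the bound still holds if the release radius grows to $\Delta+t$ at time $t$. ({\bf Sections~\ref{section:tsp} and~\ref{section:darp}})

\item No algorithm achieves a factor below $\frac{1+\sqrt{13}}2$, even when $\Delta$ is negligible compared with the distances between requests. In particular, the bound $2+\delta$ does not extend to asymmetric spaces. The additive term must be $\Omega(\Delta)$. We do not determine the optimal factor between $2.303$ and $2.618$. ({\bf Section~\ref{section:lower}})

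\item For one homing server, the optimal factor under locality is $2$, for both problems. ({\bf Section~\ref{section:homing}})

\item For every $k\ge2$, no nomadic algorithm with $k$ servers has a constant ratio, even against two offline servers. A constant ratio for \oTsp\ is possible if the distance from each request \emph{back to} some server is at most $\Delta$. ({\bf Section~\ref{section:kserver}})
\end{itemize}

\paragraph{Challenges and Techniques.}
Locality says that a request is close when it is released. In an asymmetric space, an arbitrarily short move may then put it arbitrarily far away. The server therefore cannot ignore new requests while it finishes a route. It cannot restart from the origin either, since the way back may be much longer than $\OPT$.

A natural plan is to join the current optimal schedule at its first outstanding request, as in~\cite{GS}. The difficulty is to reach that request. The only short routes that we know to exist are pieces of earlier optimal schedules. If each new plan uses the previous plan to reach its starting point, then every release may add another $\OPT$ to the remaining distance, and the number of releases is unbounded.

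Our algorithm keeps its old plans in a forest, and a new plan may branch off one that was abandoned long ago. A rule that compares the remaining length of a plan with the release time of a request decides which plans may be used to reach which requests. The main step, Lemma~\ref{lemma:cover}, shows that this rule always leaves a usable plan for every request that needs one.

\paragraph{Previous Work.}
Ausiello et al.~\cite{AFLST} introduced \oTsp\ and found the optimal homing ratio $2$ in symmetric spaces. The same ratio holds for homing \oDarp~\cite{AKR,FS}. For symmetric nomadic \oTsp, the published bounds are $2.04$~\cite{Bjelde} and $1+\sqrt2$~\cite{BS,Lipmann}; see~\cite{BDT} for a recent account. For symmetric nomadic \oDarp, the upper bound is $2.457$~\cite{BDSW}. Other ways of weakening the adversary include fairness~\cite{Blom}, disclosure dates~\cite{JW} and lookahead~\cite{AABL}.

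The closest works are~\cite{ABL}, which has asymmetry without locality, and~\cite{GS}, which has locality without asymmetry. We know of no earlier result on the combination. We borrow the idea of postponing departure according to the current optimum from~\cite{AKR,ABL,Lipmann}. Releasing a request just after the server has committed to a one-way move is the lower-bound idea of~\cite{ABL}.

\section{Model}
\label{section:model}
An \emph{asymmetric space} is a set $\mathcal M$ with an origin $o$ and a finite nonnegative distance $\dist$. The distance satisfies the triangle inequality and vanishes exactly on pairs of equal points. Symmetry is allowed but not required. A \emph{route} of length $L$ is a map $P:[0,L]\to\mathcal M$ with $\dist(P(x),P(x'))\le x'-x$ for $x\le x'$. As usual, we assume that for all points $p,q$ there is a route of length $\dist(p,q)$ from $p$ to $q$. The main example is a strongly connected directed graph with positive arc lengths, including the interior points of its arcs. A server inside an arc may wait but cannot turn around.

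Time is continuous. There are $k$ servers, which start at $o$ and move at speed at most $1$. Except in Section~\ref{section:kserver}, $k=1$. The input $\sigma$ is a finite set of requests. A request $v$ has a release time $t(v)\ge0$, a source $e(v)$ and a destination $f(v)$. It is served when a server has visited $e(v)$, at time $t(v)$ or later, and then $f(v)$. From its release until then it is \emph{outstanding}. In \oTsp, $e(v)=f(v)$, so lower bounds for \oTsp\ apply to \oDarp.

An online algorithm knows the space. The position $\pos(t)$ of each of its servers depends only on the requests released before time $t$.

\begin{definition}[{\bf spatial locality}, after \cite{GS}]
\label{definition:locality}
An execution has spatial locality $\Delta>0$ if, for every request $v$, some online server satisfies $\dist(\pos(t(v)),e(v))\le\Delta$.
\end{definition}

The distance is measured from the server to the source. Nothing is assumed about the reverse distance or about destinations.

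Let $\OL(\sigma)$ be the completion time of the online algorithm. Let $\OPT(\sigma)$ be that of an optimal offline schedule, which knows $\sigma$ but must respect the release times. An algorithm is \emph{$c$-competitive} if
\[
\OL(\sigma)\le c\cdot\OPT(\sigma)+B
\]
in every space and every execution with locality $\Delta$. Here $B$ may depend on $\Delta$ and $k$, but not on the space or the input. By scaling, it suffices to prove a lower bound on $c$ for one value of $\Delta$.

\subsection{Online Algorithm for the Homing Version}
\label{section:homing}
The homing version is simple, because a homing schedule supplies a way back to the origin.

\begin{theorem}[{\bf homing \oTsp\ and \oDarp}]
\label{theorem:homing}
For one homing server with locality $\Delta$, there is an algorithm with $\OL\le2\,\OPT+\Delta$ in every asymmetric space. No deterministic algorithm is $c$-competitive for $c<2$.
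\end{theorem}
\begin{proof}
At each release time $t$, compute an optimal homing schedule for all released requests, and let $X$ be its completion time. Go to the source of a new request. Follow the schedule from the pickup of that request to the origin, which takes time at most $X-t$. Then execute the whole schedule. After the last release, this finishes by time $t+\Delta+(X-t)+X=2\,\OPT+\Delta$.

The lower bound is the star argument used in~\cite{GS}. Take an undirected star with center $o$ and $n$ unit edges, and let $\Delta=2$. Request all leaves at time $0$. Until time $2n$, whenever the server returns to $o$ after serving a leaf, request that leaf again. At time $2n$ at least $n-1$ leaves have outstanding requests, so $\OL\ge4n-4$. The repeated requests are at least $2$ time units apart. If we order the leaves by their last release times, the $j$th therefore has last release time at most $2j$. Visiting it at time $2j+1$ gives $\OPT\le2n+2$.
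\end{proof}

The rest of the paper concerns the nomadic version.

\section{Lower Bound}
\label{section:lower}
We first show that asymmetry has a cost even when $\Delta$ is very small. The server faces two successive choices, each between two equivalent requests. It must make the first choice early. The delay caused by that choice then leaves it no safe time at which to make the second.

\begin{theorem}[{\bf lower bound}]
\label{theorem:lower}
Let $\rho=\frac{1+\sqrt{13}}2$. There is a countable directed graph on which, for every deterministic single-server algorithm for nomadic \oTsp\ and every integer $N\ge10$, some execution with locality $1$ has
\[
\OPT\ge N\qquad\text{and}\qquad\OL\ge\rho\,(\OPT-4).
\]
Hence no deterministic algorithm is $c$-competitive for $c<\rho$.
\end{theorem}
\begin{proof}
We use $\rho^2=\rho+3$, which gives $(\rho-2)(\rho+1)=1$ and $(\rho-1)^2<2$.

The graph is the union of graphs $G_N$, $N\ge10$, that share only $o$. The graph $G_N$ is built as follows.
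\begin{itemize}
\item It has vertices $a_1,a_2$, arcs $o\to a_i$ of length $1$, and arcs $a_i\to a_{3-i}$ of length $N$.
\item For each $i\in\{1,2\}$ and $u\in\{1,\dots,N\}$, it has two more vertices, called the \emph{$(i,u)$-pair}. Each vertex $b$ of this pair has arcs $a_i\to b$ of length $1$, $a_{3-i}\to b$ of length $u$, and $b\to a_i$ of length $3N$.
\item Each vertex $p\ne o$ introduced so far has its own \emph{trap} $p^\dagger$, with arcs $p\to p^\dagger$ of length $1$ and $p^\dagger\to o$ of length $20N$.
\end{itemize}
Then $\dist(a_1,a_2)=\dist(a_2,a_1)=N$. If $b,b'$ is the $(1,u)$-pair, in either order, then
\begin{equation}
\label{eq:distances}
\dist(a_2,b)=u,\qquad \dist(b,a_2)=4N,\qquad \dist(b,b')\ge3N.
\end{equation}

Request $a_1$ and $a_2$ at time $0$. This ensures $\OPT\ge N$. Let $t\ge1$ be the first time at which the server reaches one of them. By symmetry, assume that it reaches $a_1$.

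\emph{Case 1: $t\ge(\rho-1)N$.} Release nothing else. Then $\OL\ge t+N\ge\rho N$ and $\OPT=N+1$.

\emph{Case 2: $(\rho-2)N<t<(\rho-1)N$.} Request $a_1^\dagger$ at time $t$. The order $a_2,a_1,a_1^\dagger$ gives $\OPT\le\max\{t,N\}+2$. The server must either go to $a_2$ and come back, or leave a trap. Hence $\OL\ge t+2N$. This is at least $\rho N$. It is also at least $\rho t$, because $(\rho-1)t<(\rho-1)^2N<2N$.

\emph{Case 3: $t\le(\rho-2)N$.} Let $u=\lceil t\rceil$, and request both vertices of the $(1,u)$-pair at time $t$. Put
\[
X=t+3N\le(\rho+1)N.
\]
Let $T$ be the first time after $t$ at which the server reaches one of these two vertices. Call that vertex $b$ and the other one $b'$. An offline server can follow $o,a_2,b',a_1,b,b^\dagger$. It reaches $b'$ after time $t$ and reaches $b^\dagger$ by time $X+4$.

Let $T'=T$ if the online server has visited $a_2$ by time $T$, and let $T'=T+N+u$ otherwise. In both cases $T'\ge t+N+u\ge N+2t$.

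We claim that the server cannot serve all four requests before time $T'+3N$, and cannot serve them and then return to $b$ before time $T'+6N$. If $a_2$ has been visited, both statements follow from the last inequality in~\eqref{eq:distances}. Otherwise there are two orders. The order $a_2,b'$ takes at least $4N+u$, and the return takes at least $3N$ more. The order $b',a_2$ takes at least $7N\ge4N+u$, and the return takes at least $u$ more. This proves the claim.

If $T'+3N\ge\rho X$, release nothing else. Then $\OL\ge\rho X\ge\rho(\OPT-4)$.

Otherwise $T\le T'<\rho(\rho+1)N-3N=2\rho N$. Request $b^\dagger$ at time $T$, so that $\OPT\le\max\{T,X\}+4$. If the server serves $b^\dagger$ last, then $\OL\ge T'+6N$ by the claim. If not, then $\OL\ge T+20N\ge T'+6N$. Finally,
\[
T'+6N\ge2X+N\ge\rho X
\qquad\text{and}\qquad
T'+6N\ge T+\frac{3T}{\rho}=\rho T .
\]

In every case, each request is released at distance $1$ from the server.
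\end{proof}

The additive term cannot be avoided either.

\begin{theorem}[{\bf additive term}]
\label{theorem:additive}
If a deterministic single-server algorithm for nomadic \oTsp\ with locality $\Delta$ is $c$-competitive with additive term $B$, then $B\ge\Delta/c$.
\end{theorem}
\begin{proof}
Take arcs $o\to a$, $o\to b$ and $b\to a$ of small length $\eta$, and an arc $a\to o$ of length $\Delta-\eta$. Request $a$ at time $0$. The server reaches it at a time $T$ with $\eta\le T\le c\eta+B$. At that time request $b$, which is at distance $\Delta$. Now $\OL\ge T+\Delta$ and $\OPT\le T+\eta$. Hence $\Delta\le(c-1)T+c\eta+B\le c(c\eta+B)$. Let $\eta\to0$.
\end{proof}

Letting $\Delta$ grow recovers the fact, due to~\cite{ABL}, that no constant ratio is possible without locality.

\section{Single-server Online TSP}
\label{section:tsp}
Let $\varphi=\frac{1+\sqrt5}2$ and $\theta=1/\varphi=\varphi-1$. Let $\tau_1<\dots<\tau_n$ be the distinct release times, and let $\tau_{n+1}=\infty$. In place of $\Delta$, the algorithm uses the observed quantities
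\[
\Delta_j=\max\Big\{0,\ \max_{v:\,t(v)\le\tau_j}\big(\dist(\pos(t(v)),e(v))-t(v)\big)\Big\}.
\]
They are nondecreasing in $j$. Under locality $\Delta$, and even with release radius $\Delta+t$ at time $t$, we have $\Delta_n\le\Delta$.

\subsection{Algorithm on Asymmetric Spaces}
The server either waits or moves at unit speed. Let $\lambda(t)$ be the distance it has traveled by time $t$. Its \emph{history} is the route of length $\lambda(t)$ that it has traced. At time $\tau_j$ it builds \emph{plan $j$}. Requests released at $\tau_j$ count as outstanding when this plan is built.

\paragraph{Plans.}
Let $\pi_j$ be an optimal offline schedule for all requests released by $\tau_j$, served or not. Let $X_j\ge\tau_j$ be its completion time, and let $s_j(v)\ge t(v)$ be the time at which it serves $v$. The \emph{target} $w_j$ is the first request in the order of $\pi_j$ that is outstanding for the online server.

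Plan $j$ is a route $P_j:[0,L_j]\to\mathcal M$ with three consecutive parts:
\begin{itemize}
\item the history, on $[0,\lambda(\tau_j)]$;
\item the \emph{head}, on $[\lambda(\tau_j),a_j]$, which leads to $w_j$ and is specified below;
\item the \emph{tail}, on $[a_j,L_j]$, which visits $w_j$ and all later requests of $\pi_j$ in order, along shortest routes.
\end{itemize}
The tail contains every request that is outstanding at $\tau_j$. For a request $v$ on the tail, let $a_j(v)\in[a_j,L_j]$ be the position of its visit, so $a_j(w_j)=a_j$. Then
\begin{equation}
\label{eq:tail}
L_j-a_j(v)\le X_j-s_j(v)\le X_j-t(v).
\end{equation}
The \emph{overhead} of plan $j$ at position $x$ is the decreasing function
\[
y_j(x)=(L_j-x)-X_j-\Delta_j .
\]
The server waits until time
\[
S_j=\varphi X_j-y_j(\lambda(\tau_j))
\]
and then follows $P_j$, until the route ends or the next release occurs. We will show that $S_j\ge\tau_j$. Plan $j$ is \emph{launched} if $S_j<\tau_{j+1}$. Under a plan that is not launched, the server does not move.

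\paragraph{Choosing the head.}
Each plan $i$ may have a \emph{parent}, which is an earlier launched plan. This defines ancestors and descendants, and both terms exclude the plan itself. Each plan $i$ also has a \emph{mark} $\mu_i$, initially $\lambda(\tau_i)$. When a launched plan is ended by a release, its mark and the marks of its ancestors are set to the current value of $\lambda$. Marks change in no other way.

The following terms refer to the moment at which a new plan is about to be built, after the marks have been updated.
\begin{itemize}
\item An earlier plan $i$ is \emph{alive} if the history is an initial part of $P_i$.
\item A request $v$ is \emph{fresh} if no earlier plan $i$ with $\tau_i\ge t(v)$ was launched. The server has then not moved since $v$ was released.
\item An earlier plan $i$ \emph{covers} an outstanding request $v$ if $i$ is launched and alive, $t(v)\le\tau_i$, and
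\begin{equation}
\label{eq:cover}
y_i(\mu_i)\le\theta\,t(v).
\end{equation}
\end{itemize}
If $i$ covers $v$, then $v$ was outstanding at $\tau_i$, so it lies on the tail of $i$. Since $i$ is alive and $v$ is still outstanding, the server has not passed position $a_i(v)$. It can therefore reach $v$ by continuing along $P_i$.

If the target is fresh, the head is a shortest route to it and the new plan has no parent. Otherwise the parent is any plan $i$ that covers the target, and the head follows $P_i$ to position $a_j=a_i(w_j)$. Algorithm~\ref{algorithm:main} summarizes these steps.

The reason for~\eqref{eq:cover} is as follows. If $v$ becomes a target, then by~\eqref{eq:tail} the new tail is shorter than the optimum by at least $t(v)$. The later $v$ was released, the longer the head we can afford.

\begin{algorithm}[t]
\caption{Single-server nomadic algorithm, executed at each release time $\tau_j$}
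\label{algorithm:main}
\begin{algorithmic}[1]
\IF{$j>1$ and plan $j-1$ was launched}
\STATE $\mu_i\leftarrow\lambda(\tau_j)$ for $i=j-1$ and for every ancestor $i$ of $j-1$
\ENDIF
\STATE compute $\pi_j$, $X_j$, $\Delta_j$ and the target $w_j$
\IF{$w_j$ is fresh}
\STATE head $\leftarrow$ a shortest route to $w_j$; plan $j$ has no parent
\ELSE
\STATE parent of $j\leftarrow$ a plan $i$ that covers $w_j$
\STATE head $\leftarrow$ the part of $P_i$ from $\lambda(\tau_j)$ to $a_i(w_j)$
\ENDIF
\STATE $P_j\leftarrow$ the history, then the head, then the requests of $\pi_j$ from $w_j$ onward
\STATE $\mu_j\leftarrow\lambda(\tau_j)$
\STATE until the next release: wait for time $S_j$, then follow $P_j$ and stay at its end
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Algorithm}
We must show that a covering plan exists whenever one is needed, and that $S_j\ge\tau_j$. The argument is by induction on the release times. The three lemmas below concern plans that have already been built, and they assume $S_i\ge\tau_i$ for all plans built before the current release time. The proof of Theorem~\ref{theorem:tsp} completes the induction.

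If plan $h$ has parent $i$, then $a_h\ge a_i$, and $P_h$ agrees with $P_i$ on $[0,a_h]$. Applying this along a chain of parents gives the following fact.
\begin{quote}
$(\ast)$ Let $h$ have parent $i$, and let $j$ be $h$ or a descendant of $h$. Then $a_j\ge a_h$, and $P_j$ agrees with $P_i$ on $[0,a_h]$.
\end{quote}

\begin{lemma}
\label{lemma:root}
If plan $j$ has no parent, then $y_j(\lambda(\tau_j))\le0$.
\end{lemma}
\begin{proof}
The server has not moved since $w_j$ was released. So the head has length at most $t(w_j)+\Delta_j\le s_j(w_j)+\Delta_j$. By~\eqref{eq:tail}, the tail has length at most $X_j-s_j(w_j)$.
\end{proof}

The next lemma is where the golden ratio enters.

\begin{lemma}
\label{lemma:child}
Let $u$ be a release time, and let $i$ be a launched plan with $\tau_i<u$. Let $j$ be a plan with parent $i$ whose target satisfies $y_i(\lambda(u))\le\theta\,t(w_j)$. Then
\[
\text{\rm(a)}\quad L_i-a_j\le\theta u,
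\qquad\qquad
\text{\rm(b)}\quad y_j(\lambda(u))\le\theta u .
\]
\end{lemma}
\begin{proof}
Write $y=y_i(\lambda(u))$ and $r=t(w_j)$, so that $r\ge\varphi y$. We have $S_i<\tau_{i+1}\le u$, and the server did not move during $[\tau_i,S_i]$. Therefore
\[
u\ge S_i+\lambda(u)-\lambda(\tau_i)=\varphi X_i-y,
\qquad\text{that is,}\qquad X_i-\theta y\le\theta u .
\]
Since $r\ge\max\{0,\varphi y\}\ge\theta y$ and $a_j=a_i(w_j)$, inequality~\eqref{eq:tail} gives $L_i-a_j\le X_i-r\le X_i-\theta y$. This proves (a).

For (b), use $L_j\le a_j+X_j-r$, $a_j\le L_i$ and $\Delta_j\ge\Delta_i$:
\[
y_j(\lambda(u))\le L_i-\lambda(u)-\Delta_i-r=X_i+y-r\le X_i-(\varphi-1)y=X_i-\theta y\le\theta u.\qedhere
\]
\end{proof}

We now prove that the algorithm always has a plan with which to reach an old request.

\begin{lemma}
\label{lemma:cover}
When a new plan is about to be built, every outstanding request that is not fresh is covered by some plan.
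\end{lemma}
\begin{proof}
Let $v$ be such a request, let $u=t(v)$, and let $x$ be the current value of $\lambda$. Let $\ell$ be the last launched plan. It is alive, and $\tau_\ell\ge u$ because $v$ is not fresh. Plan $\ell$ and all its ancestors are launched and have mark $x$. Among them, let $g$ be the earliest with $\tau_g\ge u$.

\emph{Case 1: $x\ge a_g$.} On the chain from $g$ to $\ell$, let $j$ be the latest plan with $a_j\le x$. Either $j=\ell$, or the child $j'$ of $j$ on the chain has $a_{j'}>x$. By $(\ast)$, plan $j$ is alive. Also $y_j(x)\le L_j-a_j-X_j\le0$. So $j$ covers $v$.

In the remaining cases $x<a_g$. Then $g$ is alive, by the same use of $(\ast)$.

\emph{Case 2: $x<a_g$, and $g$ has no parent.} By Lemma~\ref{lemma:root}, $y_g(x)\le0$. So $g$ covers $v$.

\emph{Case 3: $x<a_g$, and $g$ has a parent $i$.} By the choice of $g$, we have $\tau_i<u$. By $(\ast)$, plan $i$ is alive.

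Let $m$ be the earliest launched descendant of $i$ with $\tau_m\ge u$. It exists because $g$ is such a descendant, but it need not lie on the chain from $g$ to $\ell$. We show that $m$ or $g$ covers $v$.

Let $q$ be the parent of $m$. It is either $i$ or a launched descendant of $i$, so $\tau_q<u$ by the choice of $m$. A change of $\mu_q$ at a time in $(u,\tau_m]$ would be caused by a launched plan built in $[u,\tau_m)$. That plan would be a descendant of $q$, and hence of $i$, contrary to the choice of $m$. So $\mu_q\le\lambda(u)$ when $m$ was built. At that moment $q$ covered $w_m$, and therefore
\begin{equation}
\label{eq:early}
y_q(\lambda(u))\le\theta\,t(w_m).
\end{equation}
Since $\mu_m\ge\lambda(\tau_m)\ge\lambda(u)$, Lemma~\ref{lemma:child}(b) gives $y_m(\mu_m)\le\theta u$. Thus $m$ covers $v$, provided that $m$ is alive.

Let $h$ be the child of $i$ on the chain from $i$ to $m$. If $x\le a_h$, then $P_m$ agrees with $P_i$ on $[0,x]$ by $(\ast)$. As $i$ is alive, so is $m$, and we are done.

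Suppose that $x>a_h$. We claim that $y_i(\lambda(u))\le\theta\,t(w_h)$. If $h=m$, this is~\eqref{eq:early}. If $h\ne m$, then $h$ is a launched descendant of $i$ that precedes $m$, so $\tau_h<u$. At time $\tau_h$, plan $i$ covered $w_h$ and had a mark of at most $\lambda(u)$, which again gives the claim. By Lemma~\ref{lemma:child}(a), $L_i-a_h\le\theta u$. Since $L_g-a_g\le X_g$ and $a_g\le L_i$,
\[
y_g(\mu_g)=y_g(x)\le a_g-x\le L_i-a_h\le\theta u .
\]
So $g$ covers $v$.
\end{proof}

\begin{theorem}[{\bf nomadic \oTsp\ on asymmetric spaces}]
\label{theorem:tsp}
In every asymmetric space and on every input, the single server of Algorithm~\ref{algorithm:main} serves all requests by time $\varphi^2\,\OPT(\sigma)+\Delta_n$. In particular, under spatial locality $\Delta$,
\[
\OL(\sigma)\le\frac{3+\sqrt5}{2}\,\OPT(\sigma)+\Delta .
\]
\end{theorem}
\begin{proof}
Suppose that plans $1,\dots,j-1$ have been built and satisfy $S_i\ge\tau_i$. By Lemma~\ref{lemma:cover}, the target $w_j$ is fresh or covered, so plan $j$ can be built.

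We claim that $y_j(\lambda(\tau_j))\le\theta\tau_j$. If $j$ has no parent, this follows from Lemma~\ref{lemma:root}. If $j$ has parent $i$, then $y_i(\lambda(\tau_j))\le y_i(\mu_i)\le\theta\,t(w_j)$, and Lemma~\ref{lemma:child}(b) applies with $u=\tau_j$. As $X_j\ge\tau_j$, we obtain $S_j\ge(\varphi-\theta)\tau_j=\tau_j$. This completes the induction.

The last plan is never interrupted, and its tail contains every outstanding request. The server reaches its end at time
\[
S_n+L_n-\lambda(\tau_n)=(\varphi+1)X_n+\Delta_n=\varphi^2\,\OPT(\sigma)+\Delta_n.\qedhere
\]
\end{proof}

The optimality of $\pi_j$ was used only in the last equality. With arbitrary feasible schedules $\pi_j$, the algorithm finishes by $\varphi^2X_n+\Delta_n$. In a finite directed graph, the shortest path from $o$ through a given set of points can be approximated within a constant $\gamma$ in polynomial time~\cite{FeigeSingh,STV}. Let $\pi_j$ wait until $\tau_j$ and then follow such a path. Then $X_n\le(1+\gamma)\OPT$, so a constant ratio for \oTsp\ is also achievable in polynomial time.

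\section{Single-server Online DARP}
\label{section:darp}
Split each ride $v$ into two \emph{stops}, a pickup at $e(v)$ and a delivery at $f(v)$, and give both the release time $t(v)$. The server performs a released pickup whenever it is at the source. It performs a delivery whenever it is at the destination with the rider on board. We run Algorithm~\ref{algorithm:main} with stops in place of requests. Now $\pi_j$ is an optimal dial-a-ride schedule, and the target is its first stop that the online server has not performed. The numbers $\Delta_j$ are still defined by the sources alone.

\begin{theorem}[{\bf nomadic \oDarp\ on asymmetric spaces}]
\label{theorem:darp}
For uncapacitated nomadic \oDarp\ with one server, Algorithm~\ref{algorithm:main} finishes by time $\varphi^2\,\OPT(\sigma)+\Delta_n$ in every asymmetric space. Under spatial locality $\Delta$, this is at most $\varphi^2\,\OPT(\sigma)+\Delta$, wherever the destinations lie.
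\end{theorem}
\begin{proof}
Inequality~\eqref{eq:tail} and the bound $X_j\ge\tau_j$ hold for stops. Apart from these, Section~\ref{section:tsp} uses two facts about requests.

The first is that a server moving along the tail of plan $i$ has performed each stop on it by the time it passes that stop. This is clear for pickups. For a delivery, either the pickup was already performed when plan $i$ was built, or it was outstanding and appears earlier on the same tail. Since capacity is unlimited, the rider has been picked up in both cases.

The second, used in Lemma~\ref{lemma:root}, is that a fresh target $w_j$ is within distance $s_j(w_j)+\Delta_j$ from the server. For a pickup the proof is unchanged. For the delivery of a ride $v$, the distance is at most
\[
\Delta_j+t(v)+\dist(e(v),f(v))\le\Delta_j+s_j(w_j).
\]
So Lemmas~\ref{lemma:root}--\ref{lemma:cover} and the proof of Theorem~\ref{theorem:tsp} apply.
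\end{proof}

\section{$k>1$ Server Extensions}
\label{section:kserver}
Theorem~\ref{theorem:tsp} has no analogue for several servers, even if the online fleet is much larger than the offline one. The adversary can strand the online servers one at a time. Let $\OPT_2$ be the offline optimum with two servers.

\begin{theorem}[{\bf nomadic \oTsp\ with $k>1$ servers}]
\label{theorem:fleet}
For all $k\ge2$, $c\ge1$, $B\ge0$ and $\Delta>0$, there is a finite strongly connected directed graph on which every deterministic algorithm with $k$ servers has an execution with locality $\Delta$ and $\OL>c\cdot\OPT_2+B$.
\end{theorem}
\begin{proof}
By scaling, assume $\Delta=2$. Fix an integer $Q>2kc+B$. We describe an infinite graph and truncate it at the end.

The vertices are the binary words, the origin is the empty word, and all arcs have length $1$. Each word $p$ has \emph{tree arcs} to $p0$ and $p1$. A word is a \emph{portal} if it contains a $1$ and its last $1$, say in position $m\ge1$, is followed by at least $Q^m$ zeros. A portal also has an arc to $q0$ for each of its prefixes of the form $q1$. The graph has two properties.
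\begin{itemize}
\item[(A)] A server that visits $p1$ stays in the subtree of $p1$, on tree arcs, for the next $Q^{|p|+1}$ time units. Indeed, every portal in that subtree is at least that far below $p1$.
\item[(B)] A server that visits $p0$ can never again reach the subtree of $p1$. Indeed, say that a word is \emph{left of} another if they have prefixes $q0$ and $q1$, respectively, for some $q$. This relation is transitive, and every arc leads to a child or to a word on the left. So no arc leaves the set of words left of $p1$.
\end{itemize}

The adversary plays at most $k$ rounds. In round $i$, at a time $t_i$, it requests $p_i0$ and $p_i1$ for some word $p_i$ of length $h_i$. It maintains three conditions:
\begin{itemize}
\item[(i)] $t_i\le Q^{h_i}$;
\item[(ii)] $p_j1$ is a prefix of $p_i$ for all $j<i$;
\item[(iii)] at time $t_i$, some online server is at $p_i$ or on an arc entering it.
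\end{itemize}
Condition (iii) gives locality $2$. Initially $t_1=0$ and $p_1$ is the empty word.

We bound $\OPT_2$ for the first $i$ rounds. Both offline servers wait until $t_i$. The first walks down to $p_i1$, passing every $p_j1$. The second walks down to $p_i0$. Both arrive by time $t_i+h_i+1\le2Q^{h_i}$. For $j=i,i-1,\dots,2$, the second server then appends at most $Q^{h_j}$ zeros to $p_j0$ to reach a portal, and takes the arc to $p_{j-1}0$. Thus $\OPT_2\le2kQ^{h_i}$, and
\[
c\cdot\OPT_2+B<Q^{h_i+1}.
\]

If the two requests of round $i$ are not both served before time $Q^{h_i+1}$, the adversary stops and the theorem holds. Otherwise let $t_{i+1}<Q^{h_i+1}$ be the time at which both have been served. By (A), the server that served $p_i1$ is still in the subtree of $p_i1$. Let $p_{i+1}$ be the vertex that it occupies or is approaching. Then (i)--(iii) hold for round $i+1$.

Suppose that all $k$ rounds are completed in time. By (B), the server that served $p_i0$ serves no request of a later round. By (A) and (B), $p_k0$ and $p_k1$ are served by different servers. So $p_10,\dots,p_k0,p_k1$ are served by $k+1$ different servers, a contradiction.

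Finally, no arc lengthens a word by more than one letter, so $h_{i+1}\le Q^{h_i+1}+1$. All times and word lengths used above are therefore bounded by an integer $H$ that depends only on $k$ and $Q$. Keep the words of length at most $H+1$, and add an arc from each word of length $H+1$ to the origin. The resulting graph is finite and strongly connected. No online server reaches a new arc by time $H$, so the argument is unaffected.
\end{proof}

The construction relies on requests from which the way back is long. If that way is short, a standard doubling strategy works for any number of servers.

\begin{theorem}[{\bf locality in the reverse direction}]
\label{theorem:reverse}
Suppose that $\Delta$ is known and that, for every request $v$, some online server satisfies $\dist(e(v),\pos(t(v)))\le\Delta$. Then nomadic \oTsp\ with any number $k$ of servers has an algorithm with $\OL\le8\,\OPT+4\Delta$ in every asymmetric space.
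\end{theorem}
\begin{proof}
Let $R_j=2^j\Delta$ for $j\ge0$. The servers wait at $o$ until time $3R_0$. At time $3R_j$, check whether $k$ routes from $o$, each of length at most $R_j$, can visit all released requests. If so, each server follows its route up to its last request and returns to $o$ by a shortest route. Otherwise all servers wait.

We show by induction that at time $3R_j$ all servers are at $o$, and the distance from every released request to $o$ is at most $2R_j-\Delta$. This holds for $j=0$. If it holds for $j$, each round trip has length at most $3R_j-\Delta$. The servers are therefore back by time $3R_{j+1}$, and meanwhile their distance to $o$ is at most $3R_j-\Delta$. A request released in this period has distance at most $3R_j\le2R_{j+1}-\Delta$ to $o$.

For the least $j$ with $R_j\ge\OPT$, all requests are released by time $3R_j$ and served by time $4R_j\le\max\{8\,\OPT,4\Delta\}$.
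\end{proof}

\section{Concluding Remarks}
Spatial locality gives single-server nomadic \oTsp\ and uncapacitated \oDarp\ a constant competitive ratio in all asymmetric spaces, where the original model admits none. It also lowers the optimal deterministic homing ratio for \oTsp\ from $\varphi^2$ to $2$. For two or more nomadic servers, it is not enough that each request be quickly reachable from one of them.

The optimal deterministic nomadic ratio lies between $\frac{1+\sqrt{13}}2$ and $\frac{3+\sqrt5}2$, and its exact value remains open. Algorithm~\ref{algorithm:main} always departs as late as its deadline allows, while Theorem~\ref{theorem:lower} suggests that an early departure can be safer. Combining the two options may improve the upper bound. It is also open how the ratio for several servers grows with the asymmetry of the space under Definition~\ref{definition:locality}.

\end{document}
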